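# MOMENTUM AS A RELATIVELY ACCURATE GRADIENT: SHARP LIMITS FOR PREDETERMINED SCHEDULES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In stochastic gradient descent with momentum (SGD+M), the momentum has been interpreted as a variance-reduced gradient because its error vanishes. Near a minimizer the gradient vanishes too, so resemblance to gradient descent requires a small *relative* error. We determine what this costs when the step sizes and momentum weights are fixed in advance.

For strongly convex problems with smooth samples, condition number $\kappa$, and nondegenerate finite-variance noise, we give schedules whose relative root-mean-square error vanishes and whose expected objective gap is $O(t^{-\nu})$, for any $\nu<1/\kappa$. This exponent is optimal. Every schedule that converges on a noisy scalar quadratic of curvature $L$, with relative error eventually at most $\theta<\sqrt{1-1/\kappa}$, has gap $\Omega(t^{-1/\kappa})$ at curvature $L/\kappa$. For $\kappa\ge2$, every tolerance $\theta<1$ still forces $\Omega(t^{-2/\kappa})$, whereas on these quadratics every $\theta>1$ permits $O(1/t)$.

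If accuracy is required only at nonzero steps, uniformly over the quadratics with curvature in $[L/\kappa,L]$, then for $\theta\le1/10$ the best exponent has order $1/\kappa+1/\sqrt{\kappa\log(1/\theta)}$. Cyclical step sizes with growing pauses attain this order.

## 1 INTRODUCTION

Momentum is a standard addition to stochastic gradient descent (SGD), and a common explanation of its success is that it averages out noise. The paper *Momentum as Variance-Reduced Stochastic Gradient* (Anonymous, n.d.), which we call MVR, formalizes this explanation. Its main theorem states that the mean squared difference between the momentum and the true gradient tends to zero, provided the iterates converge and the momentum weights decay suitably.

MVR draws two informal conclusions in its Remark 1. First, SGD+M should eventually act like gradient descent and enjoy the speed of variance reduction methods. Second, an accurate momentum should allow large steps, which would explain cyclical schedules.

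Both conclusions need more than a vanishing error. When the gradient tends to zero, even the zero vector estimates it with vanishing error. Analyses of inexact gradient descent instead use the *norm condition*, which bounds the error by a fraction $\theta<1$ of the gradient. This raises the question:

*Can the error of the momentum be made small relative to the gradient, and how fast can SGD+M then converge?*

We answer it for schedules decided in advance, the setting of MVR. On strongly convex problems, the relative error can be driven to zero. However, the best worst-case convergence exponent is then exactly $1/\kappa$, while plain SGD has exponent $1$. The lower bound uses two scalar quadratics and assumes no monotonicity or parametric form of the schedule. Up to a factor of two in the exponent, it persists when the momentum need only beat the zero vector by a fixed margin.

The second conclusion of MVR has a valid counterpart. Suppose the algorithm may pause, and accuracy is required only when it moves. On scalar quadratics and for fixed $\theta\le1/10$, cyclical long steps raise the exponent to order $1/\sqrt\kappa$. We prove that no predetermined schedule does better, however it reuses old momentum.

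Section 2 gives the setting and Section 3 the results. Section 4 compares them with earlier work, and Section 5 discusses limitations. Complete proofs are in Appendix A.

## 2 PRELIMINARIES

We minimize $F(x)=\mathbb E f_\xi(x)$ over $\mathbb R^d$, where $\mathbb E\nabla f_\xi=\nabla F$. Given $x^0$ and i.i.d. samples $\xi_t$, SGD+M is

$$m^{t+1}=(1-\alpha_t)m^t+\alpha_t\nabla f_{\xi_{t+1}}(x^t),\qquad x^{t+1}=x^t-\eta_tm^{t+1},\tag{1}$$

with $m^0=0$ and $\alpha_0=1$. A *schedule* is any deterministic sequence of $\alpha_t\in[0,1]$ and $\eta_t\ge0$. It may depend on constants $0<\mu<L$, and we write $\kappa=L/\mu$.

**Assumption 1.** Every $\nabla f_\xi$ is $L$-Lipschitz, and $F$ is $\mu$-strongly convex with minimizer $x^*$.

**Assumption 2.** We have $\sigma^2:=\mathbb E\|\nabla f_\xi(x^*)\|^2<\infty$, and $\nabla f_\xi(x^0)$ is not almost surely constant.

Define

$$G_t=\mathbb E\|\nabla F(x^t)\|^2,\qquad V_t=\mathbb E\|m^{t+1}-\nabla F(x^t)\|^2.$$

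The expected objective gap lies between $G_t/(2L)$ and $G_t/(2\mu)$, so we state rates for $G_t$.

Our lower bounds use the scalar problems

$$Q_\lambda:\qquad f_\xi(x)=\tfrac\lambda2x^2+\xi x,\qquad \xi\text{ uniform on }\{-1,1\},\qquad x^0=1/\lambda.$$

They satisfy both assumptions when $\lambda\in[\mu,L]$. On $Q_\lambda$ we write $G_t(\lambda)$ and $V_t(\lambda)$.

**Definition 1.** A schedule is *$\theta$-accurate* on a problem if $V_t\le\theta^2G_t$ for all large $t$. It is *$\theta$-accurate when moving* if there is $T$ such that $V_t(\lambda)\le\theta^2G_t(\lambda)$ for all $\lambda\in[\mu,L]$ and all $t\ge T$ with $\eta_t>0$.

The tolerance $\theta=1$ is what the zero vector achieves as an estimator.

## 3 ANALYSIS

Theorem 1 of MVR asserts $V_t\to0$ when $\alpha_t\to0$, $\sum\alpha_t=\infty$, and almost surely the iterates converge to a stationary point with $\|x^{t+1}-x^t\|=o(\alpha_t)$. Our proofs do not rely on it.

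We first record what happens under a standard schedule. This is a routine covariance calculation of the kind made by Gadat et al. (2018).

**Proposition 1.** *Let $a>1$, $c>1/(2\mu)$, $\alpha_t=\min\{1,a/(t+1)\}$, and $\eta_t=c/(t+1)$. For every $\lambda\in[\mu,L]$, we have $G_t(\lambda)=\Theta(1/t)$ and*

$$\lim_{t\to\infty}\frac{V_t(\lambda)}{G_t(\lambda)}=1+\frac{(a-1)(2c\lambda-1)}{2c^2\lambda^2}\in\Big(1,\frac{a+1}2\Big].$$

Thus every tolerance above $1$ is compatible with the rate $1/t$ on these problems. Our main result shows what happens below $1$.

**Theorem 1.** *Let a schedule be $\theta$-accurate on $Q_L$ for some $\theta<1$, and suppose $G_t(L)\to0$. Then the following hold, with constants that may depend on the schedule and on $\mu,L$.*

*(a) $\sum_{s<t}\eta_s\le\frac{\log t}{2L}+O(1)$.*

*(b) If $\theta^2<1-1/\kappa$, then $G_t(\mu)\ge c_0t^{-1/\kappa}$ for some $c_0>0$ and all large $t$.*

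*(c) If $\kappa\ge2$, then $G_t(\mu)\ge c_0t^{-\gamma}$ for some $c_0>0$ and all large $t$, where $\gamma=1-\sqrt{1-2/\kappa}\le2/\kappa$.*

*Proof sketch.* We encode the normalized second moments of gradient and momentum by a complex number $z$, so that accuracy means $|z-1|\le\theta$. A trajectory confined to this disc eventually has $\operatorname{Re}z\ge1$. The error on $Q_L$ then falls at least as fast as under gradient flow, but it cannot fall below order $1/t$. A comparison principle transfers this speed limit to $Q_\mu$. □

The next result upgrades absolute error to relative error on the whole class, without assuming that the iterates converge.

**Theorem 2.** *Let $0<2cL<q<1$. Set $\alpha_t=t^{-q}$ for $t\ge1$ and $\eta_t=\min\{c/(t+1),\alpha_{t+1}/(4L)\}$ for $t\ge0$. On every problem satisfying Assumptions 1 and 2,*

$$V_t/G_t\to0\qquad\text{and}\qquad G_t\le t^{-2c\mu+o(1)}.$$

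Letting $c\uparrow1/(2L)$ and applying Theorem 1(b) gives the exact exponent.

**Corollary 1.** *Let $0<\theta<\sqrt{1-1/\kappa}$. Consider the $\nu$ for which one schedule is $\theta$-accurate and has $G_t=O(t^{-\nu})$ on every problem satisfying Assumptions 1 and 2. Their supremum is $1/\kappa$. The same holds if $\theta$-accuracy is replaced by $V_t/G_t\to0$.*

A long step makes the momentum stale, so it is natural to let the algorithm recover before accuracy is tested again. Let $\nu^*(\theta,\kappa)$ be the supremum of the $\nu$ for which some schedule is $\theta$-accurate when moving and satisfies $\max_{\lambda\in[\mu,L]}G_t(\lambda)=O(t^{-\nu})$.

**Theorem 3.** *For $0<\theta\le1/10$ and $\kappa>1$,*

$$\nu^*(\theta,\kappa)=\Theta\left(\frac1\kappa+\frac1{\sqrt{\kappa\log(1/\theta)}}\right).$$

*Among schedules that also have $\eta_t\le3/(2L)$ for all large $t$, the supremum is $O(1/\kappa)$. The constants in both statements are absolute.*

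*Proof sketch.* A long step nearly annihilates the gradient at some curvature. Retaining accuracy there costs a factor $1/\theta$ in the sample count, in an amortized sense. This limits the number of long steps, and a harmonic measure estimate limits the progress they can make. A cycle of Chebyshev steps and short steps gives the matching rate. □

**Remark 1.**

1. Theorem 1(a) excludes $\eta_t\asymp t^{-p}$ with $p<1$, and every cyclical schedule whose partial sums grow faster than logarithmically. For such steps and any momentum weights, either $G_t(L)\not\to0$ or $\limsup V_t(L)/G_t(L)\ge1$.
2. Theorem 1 requires accuracy only on $Q_L$. The cost appears when the same schedule meets a flatter problem.
3. For fixed $\theta\le1/10$ and large $\kappa$, Theorem 3 shows that long steps are necessary for the exponent $1/\sqrt\kappa$. Their advantage in order disappears as $\theta\to0$.

## 4 RELATED WORKS

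The closest earlier result we know is the central limit theorem of Gadat et al. (2018, Theorem 6 of the arXiv version). For $\alpha_t\propto\eta_t\propto t^{-p}$ with $p<1$ and isotropic noise, it makes the rescaled iterate and momentum asymptotically independent. This already indicates poor relative accuracy for those schedules. They also treat $p=1$. Wang et al. (2023) show that SGD and SGD+M behave alike at small learning rates, and Everett & Paquette (2026) find no noise reduction from momentum in a high-dimensional model with sparse updates. These works do not optimize the convergence rate over all schedules subject to accuracy.

Other lower bounds address different quantities. Mohammadi et al. (2022) relate settling time to noise amplification for constant parameters. Ma & Zhang (2026) study predetermined heavy-ball schedules on noiseless convex problems. Ge et al. (2019) show that the last iterate of SGD on least squares loses nearly a factor $\kappa$ infinitely often. In our results, $\kappa$ enters the exponent. It is classical that steps $c/t$ with small $c$ yield a poor exponent (Nemirovski et al., 2009). Theorem 1 shows that relative accuracy forces this behavior on every schedule.

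The norm condition is used by Carter (1991) and, for adaptive sample sizes, by Byrd et al. (2012). The construction in Theorem 3 combines geometrically growing batches (Byrd et al., 2012; Friedlander & Schmidt, 2012) with Chebyshev steps (Young, 1953). Our complex coordinate is analogous to the beam parameter of Gaussian optics (Kogelnik & Li, 1966). The one-step error recursion in the proof of Theorem 2 is standard and also appears in MVR.

## 5 DISCUSSIONS

The variance reduction view of momentum can be strengthened to a vanishing relative error, but a predetermined schedule that achieves this is much slower than SGD in the worst case. Our lower bounds concern one schedule serving several curvatures. They do not cover data-dependent schedules or corrected estimators such as that of Cutkosky & Orabona (2019). They also do not exclude faster rates on a single multidimensional problem, where a flat direction may dominate both norms.

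We leave open the tolerance $\theta=1$, the exact exponent for $1-1/\kappa\le\theta^2<1$, and the extension of Theorem 3 beyond $\theta=1/10$.

## REFERENCES

Anonymous. Momentum as variance-reduced stochastic gradient. Manuscript under double-blind review, n.d.

R. H. Byrd, G. M. Chin, J. Nocedal, and Y. Wu. Sample size selection in optimization methods for machine learning. *Mathematical Programming*, 134, 2012.

R. G. Carter. On the global convergence of trust region algorithms using inexact gradient information. *SIAM Journal on Numerical Analysis*, 28, 1991.

A. Cutkosky and F. Orabona. Momentum-based variance reduction in non-convex SGD. In *NeurIPS*, 2019.

K. Everett and E. Paquette. Dynamics of stochastic momentum with sparse updates in high dimensions. arXiv:2605.28961, 2026.

M. P. Friedlander and M. Schmidt. Hybrid deterministic-stochastic methods for data fitting. *SIAM Journal on Scientific Computing*, 34, 2012.

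S. Gadat, F. Panloup, and S. Saadane. Stochastic heavy ball. *Electronic Journal of Statistics*, 12, 2018. arXiv:1609.04228.

R. Ge, S. M. Kakade, R. Kidambi, and P. Netrapalli. The step decay schedule: A near optimal, geometrically decaying learning rate procedure for least squares. In *NeurIPS*, 2019.

H. Kogelnik and T. Li. Laser beams and resonators. *Applied Optics*, 5, 1966.

J. Ma and J. Zhang. A lower bound for the heavy-ball method on smooth convex functions. arXiv:2609.08656, 2026.

H. Mohammadi, M. Razaviyayn, and M. R. Jovanović. Tradeoffs between convergence rate and noise amplification for momentum-based accelerated optimization algorithms. arXiv:2209.11920, 2022.

A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 19, 2009.

T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

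R. Wang, S. Malladi, T. Wang, K. Lyu, and Z. Li. The marginal value of momentum for small learning rate SGD. arXiv:2307.15196, 2023.

D. Young. On Richardson's method for solving linear systems with positive definite matrices. *Journal of Mathematics and Physics*, 32, 1953.

## A PROOFS

### A.1 Two lemmas for the scalar problems

On $Q_\lambda$, put $g_t=\lambda x^t$. Then $g_0=1$ and

$$m^{t+1}=(1-\alpha_t)m^t+\alpha_t(g_t+\xi_{t+1}),\qquad g_{t+1}=g_t-\lambda\eta_tm^{t+1}.\tag{2}$$

**Lemma 1.** *Every schedule satisfies $V_t(\lambda)\ge1/(t+2)$.*

*Proof.* By linearity, $m^{t+1}-g_t=a_0g_0+\sum_{j=1}^{t+1}a_j\xi_j$ with deterministic coefficients. The inputs $g_0=-1$ and $\xi_j\equiv1$ give $m\equiv0$ and $g\equiv-1$. Hence $-a_0+\sum_{j\ge1}a_j=1$. Since $V_t=\sum_{j\ge0}a_j^2$, the claim follows from Cauchy–Schwarz. □

For square-integrable real random variables $(g,m)$ with $G=\mathbb Eg^2>0$, define their *coordinate* $z=r+iy$ by

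$$r=\frac{\mathbb E[gm]}G,\qquad y=\frac{\sqrt{G\,\mathbb Em^2-(\mathbb E[gm])^2}}G.$$

It is the unique point of the closed upper half-plane such that

$$\mathbb E(ag+bm)^2=G|a+bz|^2\quad\text{for all }a,b\in\mathbb R.\tag{3}$$

In particular, $\mathbb E(m-g)^2=G|z-1|^2$.

**Lemma 2.** *(i) If $u\in\mathbb R$ and $uz\ne1$, replacing $g$ by $g-um$ replaces $G$ by $G|1-uz|^2$ and $z$ by $z/(1-uz)$.*

*(ii) Let $\beta\in[0,1]$, and let $\zeta$ be independent of $(g,m)$ with mean zero and variance $s$. Replacing $m$ by $\beta m+(1-\beta)g+\zeta$ replaces $r-1$ by $\beta(r-1)$ and $y^2$ by $\beta^2y^2+s/G$.*

*Proof.* By (3), $\mathbb E(a(g-um)+bm)^2=G|1-uz|^2\,|a+bz/(1-uz)|^2$. The imaginary part of $z/(1-uz)$ is $y/|1-uz|^2\ge0$, which proves (i). For (ii), decompose $m=rg+m^\perp$, where $\mathbb E[gm^\perp]=0$ and $\mathbb E(m^\perp)^2=Gy^2$. □

### A.2 Proof of Proposition 1

Put $b=c\lambda>1/2$, $X_t=(g_t,m^{t+1})^\top$, and $\Sigma_t=t\,\mathbb EX_tX_t^\top$. From (2),

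$$\Sigma_{t+1}=\Sigma_t+\frac{B\Sigma_t+\Sigma_tB^\top+\operatorname{diag}(0,a^2)}t+O\Big(\frac{1+\|\Sigma_t\|}{t^2}\Big),\qquad B=\begin{pmatrix}1/2&-b\\a&1/2-a\end{pmatrix}.$$

The matrix $B$ has trace $1-a<0$ and determinant $1/4+a(b-1/2)>0$. Thus all eigenvalues of $\mathcal L:\Sigma\mapsto B\Sigma+\Sigma B^\top$ have negative real part. In a suitable norm, $\|I+\mathcal L/t\|\le1-\delta/t$ for some $\delta>0$ and all large $t$. Hence $\Sigma_t$ converges to the solution of $\mathcal L\Sigma=-\operatorname{diag}(0,a^2)$.

This solution satisfies

$$\Sigma_{11}=2b\Sigma_{12},\qquad b\Sigma_{22}=a\Sigma_{11}+(1-a)\Sigma_{12}.$$

Since $\Sigma\ne0$, we have $\Sigma_{11}>0$. Evaluating $(\Sigma_{11}-2\Sigma_{12}+\Sigma_{22})/\Sigma_{11}$ gives the stated limit, and $2b-1\le b^2$ gives its upper bound. □

### A.3 Proof of Theorem 1

Until Step 3, all quantities refer to $Q_L$.

**Step 1: interpolation.** Accuracy and Lemma 1 give $G_t\ge1/(t+2)$ for large $t$. Also $\alpha_t^2\le V_t\le\theta^2G_t\to0$.

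Let $w_t$ and $z_t$ be the coordinates of $(g_t,m^t)$ and $(g_t,m^{t+1})$. By Lemma 2(ii),

$$(1-\alpha_t)|w_t-1|\le|z_t-1|\le\theta.$$

Increase $\theta$ slightly, preserving the strict inequalities assumed for it. After discarding finitely many iterations, we have $\alpha_t<1$, and both $w_t$ and $z_t$ lie in $\mathbb D=\{z:|z-1|\le\theta\}$.

The image of $\mathbb D$ under $z\mapsto1/z$ is a disc, hence convex, and $1/w_{t+1}=1/z_t-L\eta_t$. Therefore $z_t/(1-uz_t)\in\mathbb D$ for all $u\in[0,L\eta_t]$. We may thus perform each step continuously, using a clock $\tau$ that advances by $L\eta_t$ during step $t$. The coordinate stays in $\mathbb D$ and obeys

$$\dot z=z^2,\qquad \frac{d}{d\tau}\log G=-2r.\tag{4}$$

Between steps it jumps according to Lemma 2(ii), with $\beta=1-\alpha_t>0$ and $s=\alpha_t^2$.

Since $r\le2$ and $G_t\to0$, we have $\tau\to\infty$. Moreover, $\alpha_t>0$ infinitely often, since otherwise $1/z$ would be unbounded. After one such jump, $y$ stays positive.

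**Step 2: eventually $r\ge1$.** Along (4),

$$\dot r=r^2-y^2=2r(r-1)+1-|z-1|^2,\qquad \dot y=2ry.$$

As $0<y\le1$, it follows that

$$\frac d{d\tau}\,\frac{r-1}y=\frac{1-|z-1|^2}y\ge1-\theta^2.$$

A jump multiplies $r-1$ by $\beta$ and $y$ by at least $\beta$. It therefore preserves the sign of $(r-1)/y$, and cannot decrease this ratio when it is negative. Hence $r\ge1$ from some finite time $\tau_0$ onward.

Let $\tau_t$ be the clock at the start of step $t$. Integrating (4) and using $G_t\ge1/(t+2)$ gives

$$2(\tau_t-\tau_0)\le2\int_{\tau_0}^{\tau_t}r\,d\tau\le\log t+O(1).\tag{5}$$

This proves (a).

**Step 3: comparison with $Q_\mu$.** Choose an iteration $j$ after $\tau_0$ with $\alpha_j>0$. Let $(\tilde g,\tilde m)$ be the coefficients of $\xi_{j+1}$ in the gradient and momentum on $Q_\mu$. They start at $(0,\alpha_j)$ and then follow the noiseless recursion. By orthogonality of the samples, $G_t(\mu)\ge\tilde g_t^2$.

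Just after the next positive step, $\tilde g\ne0$ and $\rho:=\tilde m/\tilde g<0$. From then on, as long as $\tilde g\neq0$,

$$\dot\rho=\rho^2/\kappa,\qquad\frac d{d\tau}\log\tilde g^2=-2\rho/\kappa,\tag{6}$$

and each jump multiplies $\rho-1$ by $\beta$.

For a constant $\chi\ge0$, define the barrier $\bar\rho=r+\chi y$ from the coordinate on $Q_L$. After a jump, $\bar\rho-1$ is at least $\beta$ times its previous value. Along the flow,

$$\dot{\bar\rho}=r^2-y^2+2\chi ry=\bar\rho^2-(1+\chi^2)y^2.$$

Since $r\ge1$ and $y\le\theta$, we have $\bar\rho/y\ge1/\theta+\chi$. Thus $\dot{\bar\rho}\ge\bar\rho^2/\kappa$ whenever

$$(1-1/\kappa)(1/\theta+\chi)^2\ge1+\chi^2.\tag{7}$$

Assume (7). Initially $\rho<0<\bar\rho$. The jumps preserve $\rho\le\bar\rho$, and so does the flow, by comparison of scalar differential equations. As $\bar\rho$ is bounded, (6) shows that $\tilde g$ never vanishes. Since $y\le r$, we have $\rho\le(1+\chi)r$. Now (5) and (6) give

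$$\log G_t(\mu)\ge-\frac{1+\chi}\kappa\log t-O(1).$$

For (b), condition (7) holds with $\chi=0$.

For (c), take $\chi=\kappa\gamma-1\ge0$. The identity $\gamma^2-2\gamma+2/\kappa=0$ is equivalent to $(1-1/\kappa)(1+\chi)^2=1+\chi^2$, which implies (7). □

### A.4 Proof of Theorem 2

All second moments are finite by induction. We use the elementary fact that a nonnegative sequence with $a_{t+1}\le(1-\alpha_{t+1})a_t+o(\alpha_{t+1})$ tends to zero when $\sum\alpha_t=\infty$. Note that $\eta_t=c/(t+1)$ for large $t$, so $\eta_t=o(\alpha_{t+1})$.

**Step 1: the gradient stays above the noise.** Run a second copy of (1) in which $\xi_1$ is resampled independently and all other samples are shared. Let $\delta x^t$ and $\delta m^t$ be the differences between the runs. Assumption 2 gives $\mathbb E\|\delta x^1\|^2>0$.

Define $\rho_1=1$ and

$$\rho_{t+1}=(1-\alpha_{t+1})\frac{\rho_t}{1-L\eta_t\rho_t}+\alpha_{t+1}.$$

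Then $1\le\rho_t\le2$ by induction, because $L\eta_t\le\alpha_{t+1}/4$ and $2(1-\alpha)\le(2-\alpha)(1-\alpha/2)$. Consequently

$$\rho_{t+1}-1\le(1-\alpha_{t+1})(\rho_t-1)+8L\eta_t,$$

so $\rho_t\to1$.

Since $\alpha_1=1$, induction with Assumption 1 gives, on every sample path and for $t\ge1$,

$$\|\delta m^{t+1}\|\le L\rho_t\|\delta x^t\|,\qquad\|\delta x^{t+1}\|\ge(1-L\eta_t\rho_t)\|\delta x^t\|.$$

The two runs have the same law, so $\mathbb E\|\delta x^t\|^2\le4\mathbb E\|x^t-x^*\|^2\le4G_t/\mu^2$. Therefore

$$G_t\ge t^{-2cL-o(1)},\qquad\text{and in particular}\quad\alpha_{t+1}=o(G_t).\tag{8}$$

**Step 2: the relative error vanishes.** Write $\alpha=\alpha_{t+1}$. Smoothness gives

$$\big|\sqrt{G_{t+1}}-\sqrt{G_t}\big|\le L\eta_t\big(\sqrt{G_t}+\sqrt{V_t}\big).\tag{9}$$

The variance of $\nabla f_\xi(x)$ is at most $2\sigma^2+2\kappa^2\|\nabla F(x)\|^2$. Using conditional unbiasedness and $(1-\alpha)^2\|u+v\|^2\le(1-\alpha)\|u\|^2+\|v\|^2/\alpha$, we obtain

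$$V_{t+1}\le(1-\alpha)V_t+\frac{2L^2\eta_t^2}\alpha(V_t+G_t)+2\alpha^2(\sigma^2+\kappa^2G_{t+1}).$$

By (8) and (9), this implies

$$V_{t+1}\le(1-\alpha)V_t+o(\alpha)(V_t+G_t).\tag{10}$$

If $V_t>G_t$ for all large $t$, then (10) makes $V_t$ decay faster than every power of $t$, contradicting (8). Hence $v_t:=V_t/G_t\le1$ at arbitrarily large times.

Whenever $v_t\le1$, (9) gives $G_{t+1}\ge(1-2L\eta_t)^2G_t$, and (10) gives $v_{t+1}\le(1-\alpha)v_t+o(\alpha)$. For large $t$ this is again at most $1$. The recursion thus holds from some time onward, and $v_t\to0$.

**Step 3: the rate.** Let $E_t=\mathbb EF(x^t)-F(x^*)$. Smoothness, Step 2, and $G_t\ge2\mu E_t$ give

$$E_{t+1}\le E_t-\eta_t(1-\sqrt{v_t})G_t+\tfrac L2\eta_t^2(1+\sqrt{v_t})^2G_t\le\Big(1-\frac{2c\mu-o(1)}t\Big)E_t.$$

Hence $G_t\le2LE_t\le t^{-2c\mu+o(1)}$. □

### A.5 Proof of Theorem 3: the construction

Recursion (2) depends on $\lambda$ and $\eta_t$ only through their product. In this subsection and the next, we may therefore take $L=1$ and $\mu=1/\kappa$. Put $J=\log(1/\theta)>2$.

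Divide time into blocks of lengths $B_k$. In block $k$, use the weights $1,1/2,\dots,1/B_k$, and move only at the last iteration, with step $h_k$. At that iteration $V=1/B_k$. Indexing by blocks,

$$G_{k+1}=(1-h_k\lambda)^2G_k+(h_k\lambda)^2/B_k,\qquad G_1=1.$$

Accuracy when moving follows if $B_kG_k\ge\theta^{-2}$ for all $k$ and $\lambda$. Let $D=\lceil\theta^{-2}\rceil$ and $B_1=D$. The following rules preserve this inequality.

- If $h_k\le1/2$, then $G_{k+1}\ge G_k/4$. Set $B_{k+1}=4B_k$.
- Otherwise, use $G_{k+1}\ge((1-h_k\lambda)^2+(h_k\lambda)^2)/B_k\ge1/(2B_k)$. Set $B_{k+1}=2DB_k$.

We choose $(h_k)$ periodic. Let $p(\lambda)=\prod(1-h_k\lambda)$ over one period, and let $\Gamma$ be the growth factor of $B_k$ over one period.

If $\kappa<2J$, use $\lceil3\kappa\rceil$ steps of size $1/2$. Then $|p|\le1/3$ on $[\mu,1]$, and $\log\Gamma=O(\kappa)$.

If $\kappa\ge2J$, put $R=1/J\ge2\mu$, $n=\lceil\sqrt{\kappa/J}\rceil$, and $N=\lceil6nJ\rceil$. With $T_n$ the Chebyshev polynomial, take as steps the reciprocals of the roots of

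$$p(\lambda)=(1-\lambda/2)^N\;T_n\Big(\frac{R+\mu-2\lambda}{R-\mu}\Big)\Big/T_n\Big(\frac{R+\mu}{R-\mu}\Big).$$

The denominator is at least $3$, because $T_n(1+x)\ge1+n^2x$ for $x\ge0$. The Chebyshev numerator has modulus at most $1$ on $[\mu,R]$. On $[R,1]$ its modulus is at most $(8\lambda J)^n\le e^{3n\lambda J}$, while $(1-\lambda/2)^N\le e^{-3n\lambda J}$. Thus again $|p|\le1/3$ on $[\mu,1]$, and now $\log\Gamma=O(nJ)=O(\sqrt{\kappa J})$.

In both cases $\Gamma>9$. Period $i$ multiplies $\max_\lambda G$ by at most $1/9$ and adds $O(\Gamma^{-i})$, with a constant depending on $\theta$ and $\kappa$. Hence $\max_\lambda G=O(9^{-i})$ throughout period $i$, which ends by time $O(\Gamma^i)$. The exponent $\log9/\log\Gamma$ is therefore achieved, and it is at least the claimed order. □

### A.6 Proof of Theorem 3: optimality

We use the two-constants theorem (Ransford, 1995) in the following form.

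**Lemma 3.** *Let $x\ge0$ and $R>0$ satisfy $\omega:=2\sqrt{(x+\mu)/R}\le1$. Suppose a polynomial $P$ has $|P|\le A_0$ on $[\mu,R]$ and $|P|\le A_1$ on $\{|\lambda|\le R\}$, where $0<A_0\le A_1$. Then $|P(-x)|\le A_0^{1-\omega}A_1^\omega$.*

*Proof.* On the upper half of the unit disc, $\log|P(\mu+R\zeta^2/2)|$ is subharmonic. It is at most $\log A_0$ on the diameter and at most $\log A_1$ on the arc. The harmonic measure of the arc is $\frac2\pi\arg\frac{1+\zeta}{1-\zeta}$. At $\zeta=i\sqrt{2(x+\mu)/R}$, this equals $\frac4\pi\arctan|\zeta|\le\omega$. The maximum principle completes the proof. □

Fix a schedule that is $\theta$-accurate when moving and has $\max_\lambda G_t=O(t^{-\nu})$ with $\nu>0$. The mean $\mathbb Eg_t$ is a polynomial in $\lambda$ with value $1$ at $0$, so it cannot vanish on all of $[\mu,1]$. Hence there must be infinitely many positive steps.

Let $t_1<t_2<\cdots$ be their times from $T$ onward, and let $h_k=\eta_{t_k}$. We reindex by $k$, writing $(g_k,m_k)$ for the gradient and momentum used at time $t_k$, and $z_k=r_k+iy_k$ for their coordinate. Then

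$$g_{k+1}=g_k-h_k\lambda m_k,\qquad m_{k+1}=\beta_km_k+(1-\beta_k)g_{k+1}+\zeta_k.$$

Here $\zeta_k$ is fresh centered noise. Neither its variance $s_k$ nor $\beta_k\in[0,1]$ depends on $\lambda$.

Put $\underline G_k=\min_{\lambda\in[\mu,1]}G_k(\lambda)$. Accuracy and Lemma 1 give

$$\underline G_k\ge\frac1{t_k+2},\qquad s_k\le\theta^2\underline G_{k+1}.\tag{11}$$

In particular $\nu\le1$, so we may assume that $\kappa$ exceeds a large absolute constant.

Let $w_k=z_k/(1-h_k\lambda z_k)$ and $z_k'=1+\beta_k(w_k-1)$. Lemma 2 gives $|z_k'-1|\le|z_{k+1}-1|\le\theta$. We will repeatedly use that

$$|z-1|\le\theta\quad\Longrightarrow\quad|1/z-1|\le\theta':=\frac{\theta}{1-\theta}\le\frac19.$$

Call a step *short* if $h\le3/2$, *long* if $3/2<h\le\kappa/2$, and *huge* otherwise. Among $h_1,\dots,h_{k-1}$, let $n$ be the number of long steps, and define

$$S=\sum_{\text{short}}h_j,\qquad H=\sum_{\text{huge}}\log(1+h_j),$$

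$$\Lambda(R)=\sum_{\text{not short}}\log(1+h_jR),\qquad\psi(R)=\sum_{j<k}\log(1+h_jR).$$

Write $\ell=\log t_k$. Below, $C$ denotes absolute constants. Terms $O(1)$ are bounded as $k\to\infty$ and may depend on the schedule, $\theta$, and $\kappa$.

**Step 1: the total length of short steps.** For $0\le u\le3/2$,

$$|1-uz_j|\le|1-u|+u/10\le1-u/5.$$

Thus a short step multiplies $G_j(\lambda)$ by at most $e^{-2h_j\lambda/5}$. Any step multiplies it by at most $(1+h_j)^4$. Taking $\lambda=1$ and using (11),

$$S\le3\ell+10\Lambda(1)+O(1).\tag{12}$$

**Step 2: the number of long steps.** Define

$$\Delta_j(\lambda)=\min_{u\in\mathbb R}\mathbb E(g_j-um_j)^2=\frac{G_jy_j^2}{|z_j|^2}.$$

The minimum is attained at $u=\operatorname{Re}(1/z_j)$. Its value is unchanged when $g_j$ is replaced by $g_{j+1}$, so Lemma 2 gives

$$\Delta_{j+1}=\frac{\beta_j^2|w_j|^2\Delta_j+s_j}{|z_{j+1}|^2}.$$

Now $|z_{j+1}|\ge|z_j'|\ge9/10$ and $\beta_jw_j/z_j'=\beta_j+(1-\beta_j)(1-1/z_j')$. For $\bar\Delta_j=\max_\lambda\Delta_j(\lambda)$, we obtain

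$$\bar\Delta_{j+1}\le\phi_j^2\bar\Delta_j+\tfrac54s_j,\qquad\phi_j:=\beta_j+(1-\beta_j)\theta'\le1.\tag{13}$$

We track the potential $\Phi_j=\bar\Delta_j+3\theta^2\underline G_j$.

*A run of short steps starting at index $i$.* Set $N_i=0$, $N_{j+1}=\beta_j^2N_j+s_j$, and $M=\theta^2\underline G_i$. By Lemma 2,

$$G_{j+1}y_{j+1}^2=\beta_j^2\,\frac{G_j}{G_{j+1}}\,G_jy_j^2+s_j.$$

During the run $G_j$ is nonincreasing, so $N_j\le G_jy_j^2\le\theta^2G_i$ for every $\lambda$. Thus $N_j\le M$.

By convexity, $\phi_j^2\le(1-\theta')\beta_j^2+\theta'\le(1+\beta_j^2)/2$. It follows that $\phi_j^2(N_j+M)\le\beta_j^2N_j+M$. Induction in (13) now gives, through the end of the run,

$$\bar\Delta_j\le\bar\Delta_i+\tfrac54(N_j+M)\le\Phi_i,\qquad\Phi_j\le2\Phi_i.\tag{14}$$

*A long step.* We have $\operatorname{Re}(1/z_j)\in[8/9,10/9]$, whereas $h_j\mu\le1/2$ and $h_j>3/2$. By continuity, some $\lambda\in[\mu,1]$ satisfies $h_j\lambda=\operatorname{Re}(1/z_j(\lambda))$.

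At this curvature $G_{j+1}=\Delta_j$, so $\underline G_{j+1}\le\bar\Delta_j$. Also $w_j$ is purely imaginary there, so $\beta_j\le\beta_j|w_j-1|\le\theta$ and $\phi_j\le2\theta$. By (11) and (13),

$$\Phi_{j+1}\le\big(4+\tfrac54+3\big)\theta^2\bar\Delta_j\le\theta\bar\Delta_j.$$

*A huge step.* Step 1, (11), and (13) give $\Phi_{j+1}\le2(1+h_j)^4\Phi_j$.

Group each long or huge step with the possibly empty run of short steps before it. By (14), a group ending in a long step multiplies $\Phi$ by at most $\theta$. A group ending in a huge step multiplies it by at most $4(1+h_j)^4\le(1+h_j)^6$. Allowing for a final short run, $\Phi_k\le2\Phi_1\theta^ne^{6H}$. Together with (11), this gives

$$nJ\le\ell+6H+O(1).\tag{15}$$

**Step 3: the mean polynomial.** Let $P_k(\lambda)=\mathbb Eg_k$. It is generated by the noiseless recursion, which makes sense for complex $\lambda$. We claim that for $0<R\le1$,

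$$\max_{|\lambda|\le R}\log|P_k(\lambda)|\le\psi(R)+O(1),\qquad\log P_k(-R)\ge\psi(R/2)-O(1).\tag{16}$$

A step multiplies $\max\{|g|,|m|\}$ by at most $1+h|\lambda|$, and averaging does not increase it. This proves the first bound.

At $\lambda=-R$, the noiseless recursion has $g_j\ge1$ and $0<m_j\le g_j$. With $\delta_j=1-m_j/g_j$, it satisfies

$$g_{j+1}=g_j\big(1+h_jR(1-\delta_j)\big),\qquad\delta_{j+1}\le\beta_j\min\{1,\delta_j+h_j\}.$$

It suffices to show that $\delta_j\le1/2$ eventually. We compare with the noisy run at $\lambda=1$, to which $z_j,w_j,r_j$ refer for the rest of this step. Put $X_j=\delta_j-\frac32(r_j-1)$.

- Suppose $h_j\le1/2$. For $0\le u\le h_j$, the number $v=1/z_j-u$ has $|v|\le10/9$ and $|\sin\arg v|\le2/9$. Hence $\operatorname{Re}v^{-2}\ge2/3$. Integrating in $u$ gives $\operatorname{Re}w_j\ge r_j+2h_j/3$. Since $r_{j+1}-1=\beta_j(\operatorname{Re}w_j-1)$, we get $X_{j+1}\le\beta_jX_j$.
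- Suppose $h_j>1/2$. Then $|w_j-1|\ge\frac{h_j-1/9}{|1-h_j|+1/9}\ge\frac12$, so $\beta_j\le1/5$. Therefore $X_{j+1}\le\frac15+\frac3{20}=\frac7{20}$.

Once $X_j\le7/20$, this bound persists and implies $\delta_j\le1/2$. It is reached if some $h_j>1/2$ or if $\prod_j\beta_j=0$.

In the remaining case, the bounded sequence $(r_j-1)/\prod_{i<j}\beta_i$ increases by at least $2h_j/3$ at step $j$, so $\sum h_j<\infty$. Then $G_k(1)\ge G_1(1)\prod_j(1-1.1h_j)^2>0$ for all $k$, contradicting convergence. This proves (16).

**Step 4: combining the estimates.** For large $k$, we have $|P_k|\le\sqrt{G_k}\le1$ on $[\mu,1]$. Let $K\ge8$ and $K\mu\le R\le1$. Lemma 3 with $x=R/K$ and $A_0=1$, together with (16), gives

$$\psi\Big(\frac R{2K}\Big)\le\frac3{\sqrt K}\,\psi(R)+O(1).$$

Every step satisfies $\log(1+hR)\le\log(2K)+\log(1+hR/(2K))$. For a huge step, the last logarithm exceeds $\log(5/4)>1/5$. Writing $\varepsilon(K)=3K^{-1/2}(1+5\log(2K))$, we conclude that

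$$\Lambda(R)\le n\log(2K)+\varepsilon(K)\psi(R)+O(1).\tag{17}$$

The same argument with $R=1$ and $K=\kappa$, summed over huge steps only, gives

$$H\le\varepsilon(\kappa)\psi(1)+O(1).\tag{18}$$

Fix an absolute $K\ge16$ with $\varepsilon(K)\le1/22$, and assume $\kappa\ge K$. By (12) and (17),

$$\psi(1)\le S+\Lambda(1)\le3\ell+11n\log(2K)+\tfrac12\psi(1)+O(1).$$

Substituting (15) and (18) gives $\psi(1)\le C\ell+C\varepsilon(\kappa)\psi(1)+O(1)$. Since $\varepsilon(\kappa)\to0$, for $\kappa$ above an absolute constant we obtain $\psi(1)\le C\ell+O(1)$.

As $H\le\Lambda(1)\le\psi(1)$, inequalities (12) and (15) now yield

$$S\le C\ell+O(1),\qquad n\le C\ell/J+O(1).$$

Combining $\psi(R)\le SR+\Lambda(R)$ with (17), we arrive at

$$\psi(R)\le C\ell\,(R+1/J)+O(1)\qquad\text{for }K\mu\le R\le1.\tag{19}$$

Finally, apply Lemma 3 with $x=0$ and $A_0$ a constant multiple of $t_k^{-\nu/2}$. Here $\omega=2\sqrt{\mu/R}\le1/2$. Since $P_k(0)=1$,

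$$0\le-\frac\nu4\,\ell+2\sqrt{\mu/R}\;\psi(R)+O(1).$$

Take $R=\max\{K\mu,1/J\}$, insert (19), divide by $\ell$, and let $k\to\infty$. This gives

$$\nu\le C\sqrt{\mu R}\le C\left(\frac1\kappa+\frac1{\sqrt{\kappa J}}\right).$$

If all late steps are short, enlarge $T$ so that every $h_j$ is short. Then (12) gives $\psi(R)\le SR\le3\ell R+O(1)$, and the choice $R=K\mu$ gives $\nu\le C/\kappa$. □
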